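\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\N{\mathbb N}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\def\cP{{\mathcal P}}
\def\cT{{\mathcal T}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cV{{\mathcal V}}
\def\cE{{\mathcal E}}
\def\cO{{\mathcal O}}
\def\m{{\mathfrak m}}
\def\eps{\varepsilon}
\newtheorem{mydef}{Definition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myeg}{Example}

\title{Deficiency Zero Petri Nets and Poisson Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a weakly reversible Petri net of deficiency zero, in equilibrium. We ask which transitions fire as a Poisson process. To each transition we attach a set of places, its core, computable in polynomial time. If the core is empty, the flow of the transition is Poisson for every initial marking and for all separable rates with a summable product form. Conversely, assume that no place is constant, and that either every self-loop is a test or every bag has at most two tokens. If the core is not empty then, for mass-action rates outside an algebraic hypersurface, the flow fails to be Poisson for some initial marking. These results are a counterpart of Melamed's loop criterion for Jackson networks. For a given initial marking and given constant rates, we show that the Poisson property is undecidable.
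\end{abstract}

\section*{Introduction}

Burke~\cite{Bu} proved that the departures from a stationary $M/M/1$ queue form a Poisson process. The same holds for the departures from an open Jackson network, but not for every stream of customers inside it. The exact statement is due to Melamed~\cite{Me}: in equilibrium, the flow from a queue $i$ to another queue $j$ is Poisson if and only if no route leads from $j$ back to $i$. Walrand and Varaiya~\cite{WV} gave a martingale approach to this criterion, and Barbour and Brown~\cite{BB} made it quantitative. General sufficient conditions, based on time reversal, can be found in Kelly~\cite{Ke} and Serfozo~\cite{Se}.

\medskip

Petri nets, or equivalently chemical reaction networks, allow tokens to synchronize. They have a product form when they are weakly reversible and of deficiency zero \cite{Fe,HMSS,ACK,MN}. Mairesse and Nguyen~\cite{MN} name Poisson outputs as one of the reasons to look for product forms, and they show that weakly reversible free-choice nets reduce to Jackson networks. They do not study flows, and we have not found an analog of Melamed's theorem for the rest of the class.

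\medskip

Which transitions of a deficiency zero Petri net fire as a Poisson process?

\medskip

The circuits of the Petri graph do not give the answer. A flow may be Poisson although its transition lies on a circuit, and non-Poisson although the graph is acyclic. The reason is that the routing graph of a Jackson network splits into two different graphs, one governing the future of the flow and the other its past. Pruning the places alternately along these two graphs leaves a set which we call the \emph{core} of the transition.

We prove three results. First, an empty core gives a Poisson flow, for every initial marking and all separable rates with a summable product form (Theorem~\ref{th:core}). Constant rates and mass-action rates are separable. Second, for generic mass-action rates, a non-empty core gives a non-Poisson flow for some initial marking (Theorem~\ref{th:converse}). This is proved for nets without constant places in which every self-loop is a test, or every bag has at most two tokens. Pure nets, non-weighted nets and bimolecular networks satisfy one of these two conditions. Third, in contrast with Jackson networks, the property can depend on the rates. For given constant rates and a given initial marking, it is undecidable (Theorem~\ref{th:undec}).

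\medskip

The main difficulty is in the second result. Synchronization creates correlations of both signs, and they may cancel. We avoid comparing them. Instead we show that one eigenvalue of the generator is both excited by a firing and visible in the firing rate.

Several tools are borrowed. The operators of Section~\ref{s:mom} are those of Doi~\cite{Do} and of the Poisson representation~\cite{GC}. The use of a variational equation in Section~\ref{s:modes} is in the spirit of Ziglin's non-integrability method~\cite{Zi}. In Section~\ref{s:undec}, the zero test is a reversible and probabilistic version of Jan\v{c}ar's trick~\cite{Ja}, and deficiency zero is enforced by auxiliary places, as in~\cite{HMN}.

\section{Model}

For vectors $x$ and $C$ we write $x^C=\prod_p x_p^{C_p}$ and $|C|=\sum_p C_p$.

\subsection{Petri nets}

\begin{mydef}[Petri net]
A \emph{Petri net} $\cN$ consists of a finite set $\cP$ of places, a finite set $\cT$ of transitions, and two maps $I,O:\cT\to\N^\cP$, the input and output \emph{bags}. A transition $s$ may fire at a marking $x\geqslant I(s)$, and then adds $N(s)=O(s)-I(s)$ to it.
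\end{mydef}

We say that $s$ \emph{changes} $p$ if $N(s)_p\neq0$. A place changed by no transition is \emph{constant}. The places in the supports of $I(s)$ and $O(s)$ are the \emph{inputs} and \emph{outputs} of $s$. A \emph{place invariant} is a vector $c\in\R^\cP$ orthogonal to every $N(s)$. The set of markings reachable from $M_0$ is $\cR(M_0)$.

The \emph{reverse} net $\cN^*$ is obtained by exchanging $I$ and $O$. For $K\subset\cP$, the \emph{restriction} $\cN_K$ has the same transitions, with the places outside $K$ erased from all bags. For this reason we allow $I(s)=O(s)$, as well as several transitions with the same bags.

\subsection{Deficiency and fluxes}

The \emph{reaction graph} has the bags as nodes and an arc $I(s)\to O(s)$ for each $s$. The net is \emph{weakly reversible} if each arc lies on a circuit. Let $A$ be the node-arc incidence matrix of this graph and $N$ the matrix with columns $N(s)$. The \emph{deficiency} is $\mathrm{rank}(A)-\mathrm{rank}(N)$, and it is never negative.

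\begin{mydef}[Flux]
A \emph{flux} is a strictly positive vector $J\in\R^\cT$ such that $\sum_{s:I(s)=C}J_s=\sum_{s:O(s)=C}J_s$ for every bag $C$.
\end{mydef}

Fluxes exist exactly for weakly reversible nets. A flux of $\cN$ is also a flux of $\cN^*$ and of every $\cN_K$.

\subsection{Markovian Petri nets and flows}

We use the race policy with \emph{separable rates}. At $x\geqslant I(s)$, the transition $s$ fires at rate
\[
\mu_s(x)=\kappa_s\prod_p\frac{\phi_p(x_p)}{\phi_p(x_p-I(s)_p)}\,,
\]
where the constants $\kappa_s$ and the functions $\phi_p$ are strictly positive. \emph{Constant} rates correspond to $\phi_p=1$, and \emph{mass-action} rates to $\phi_p(k)=k!$.

\begin{mydef}[Summable product form]
The rates have a \emph{summable product form} if there is a strictly positive $u\in\R^\cP$ such that $J_s=\kappa_su^{I(s)}$ defines a flux, and $\sum_k u_p^k/\phi_p(k)<\infty$ for all $p$.
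\end{mydef}

By Feinberg's theorem~\cite{Fe}, for a weakly reversible net of deficiency zero and any $\kappa$, there is a $u$ making $J$ a flux. For mass-action rates the sums are always finite.

Let $\pi_p$ be the probability on $\N$ proportional to $u_p^k/\phi_p(k)$. Let $\pi=\bigotimes_p\pi_p$, extended by zero outside $\N^\cP$. Then
\begin{equation}\label{eq:flux}
\pi(x)\mu_s(x)=J_s\,\pi(x-I(s))\,.
\end{equation}
The balance equations follow. The mean total rate $\sum_sJ_s$ is finite, so the process does not explode (see~\cite{ACKK}) and $\pi$ is stationary. By weak reversibility, the sets $\cR(M_0)$ are irreducible classes which partition $\N^\cP$.

\begin{mydef}[Flow]
The \emph{flow} of a transition $t$ for the initial marking $M_0$ is the point process of the firing times of $t$, for the stationary marking process on $\cR(M_0)$.
\end{mydef}

We also speak of the flow under $\pi$, or under $\pi$ conditioned on a union of classes. The law of a homogeneous Poisson process is ergodic, hence extreme among stationary laws. This gives the following.

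\begin{mylem}\label{le:mix}
If the flow is Poisson on a union of classes, then it is Poisson on each of them, with the same rate.
\end{mylem}

Let $Q$ be the generator, $P_\tau$ the semigroup, and $Q_tf(x)=\mu_t(x)f(x+N(t))$. Under a stationary law $\nu$, the product density of the flow at $k+1$ instants with successive gaps $\tau_1,\dots,\tau_k$ is
\begin{equation}\label{eq:dens}
\nu\,Q_tP_{\tau_1}Q_t\cdots P_{\tau_k}Q_t1\,.
\end{equation}
The flow is Poisson of rate $\varrho$ if and only if, for all $k$, this equals $\varrho^{k+1}$ almost everywhere~\cite{DV}.

\section{Poisson flow results}

From now on the net is weakly reversible and a transition $t$ is fixed.

\subsection{The core of a transition}

We say that $p$ \emph{drives} $q$ if some transition has $p$ as an input and changes $q$. We say that $p$ \emph{feeds} $q$ if some transition changes $p$ and has $q$ as an output. Thus $p$ feeds $q$ in $\cN$ if and only if $q$ drives $p$ in $\cN^*$. Paths for these relations may have length zero.

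\begin{mydef}[Core]
A set $K\subset\cP$ is a \emph{feedback set} of $t$ if, for every $p\in K$,
\begin{itemize}
\item a feeding path inside $K$ leads from an output of $t$ to $p$;
\item a driving path inside $K$ leads from $p$ to an input of $t$.
\end{itemize}
The \emph{core} of $t$ is the union of its feedback sets, which is again a feedback set.
\end{mydef}

In a Jackson network both relations give the routing graph. The core of an arc $i\to j$ then consists of the queues lying on a route from $j$ to $i$.

\paragraph{Algorithmic complexity.}
Start from $K=\cP$. Remove the places which violate the second condition, then those which violate the first, and repeat until nothing changes. No place of a feedback set is ever removed, so the result is the core. The running time is $O(|\cP|^2|\cT|+|\cP|^3)$.

\begin{mythm}\label{th:core}
Consider separable rates with a summable product form, and let $K$ be the core of $t$. Under $\pi$, the flow of $t$ has the same law as in $\cN_K$, equipped with the same flux $J$ and the same marginals $\pi_p$. If $K=\emptyset$, the flow is Poisson of rate $J_t$ for every initial marking.
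\end{mythm}

\begin{proof}
Let $U$ be the set of places from which a driving path leads to an input of $t$. The transition $t$, and every transition which changes a place of $U$, has all its inputs in $U$. By (\ref{eq:flux}), the rates of these transitions depend only on the marking of $U$, and they are the same as in $\cN_U$. So the marking of $U$ and the firings of $t$ evolve as in $\cN_U$. The first kind of removal therefore preserves the law of the flow.

If $x'=x+N(s)$, the right-hand side of (\ref{eq:flux}) equals $J_s\pi(x'-O(s))$. Hence the time-reversed process, with the labels of its firings, is the process of $\cN^*$ with the same $J$ and $\pi$. Applying the previous argument to $\cN^*$ shows that the second kind of removal also preserves the law of the flow.

Iterating gives the first assertion. In a net without places, $t$ fires at the constant rate $J_t$. Lemma~\ref{le:mix} concludes the proof.
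\end{proof}

\subsection{A converse}

\begin{mydef}[Standard net]
A net is \emph{standard} if it has no constant place and satisfies one of the following:
\begin{itemize}
\item[(a)] every self-loop is a test, that is, $I(s)_p\,O(s)_p\neq0$ implies $I(s)_p=O(s)_p$;
\item[(b)] every bag has at most two tokens.
\end{itemize}
\end{mydef}

\begin{mythm}\label{th:converse}
Consider a standard weakly reversible net of deficiency zero, and a transition $t$ with a non-empty core. There is a non-zero polynomial $H$ such that, for all mass-action rates with $H(\kappa)\neq0$, the flow of $t$ is not Poisson for some initial marking.
\end{mythm}

The proof is the object of Section~\ref{s:proof}. Together, the two theorems give a structural characterization.

\begin{mycor}
In a standard weakly reversible net of deficiency zero, the following statements are equivalent:
\begin{itemize}
\item the core of $t$ is empty;
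\item the flow of $t$ is Poisson for all initial markings and all separable rates with a summable product form;
\item the flow of $t$ is Poisson for all initial markings and a set of mass-action rates of positive Lebesgue measure.
\end{itemize}
\end{mycor}

We do not know whether Theorem~\ref{th:converse} holds without (a) or (b), nor whether it holds for generic constant rates.

\subsection{Three examples}

All the nets below are standard, weakly reversible and of deficiency zero. Each has a single class, $\N^\cP$. The transition $t$ is always $q\to p$.

\begin{myeg}[No circuit, not Poisson]\rm
Consider
\[
\emptyset\to q\to p\to\emptyset,\qquad \emptyset\rightleftarrows p+q+r\,.
\]
The Petri graph is acyclic. However $p$ both feeds and drives $q$, so $\{p,q\}$ is a feedback set. The flow is not Poisson for generic mass-action rates.
\end{myeg}

\begin{myeg}[Two harmless circuits]\rm
Add to $\emptyset\to q\to p\to\emptyset$ one of the pairs
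\[
p+q\rightleftarrows p+r\,,\qquad\qquad p+q\rightleftarrows r'+q\,.
\]
In each case $t$ lies on a circuit of the Petri graph. With the first pair, $p$ feeds no other place. With the second, no other place drives $q$. So in both cases the core is empty and the flow is Poisson. If the two pairs are added together, then $\{p,q\}$ is a feedback set, and the flow is not Poisson for generic mass-action rates.
\end{myeg}

\begin{myeg}[Exceptional rates]\rm
Consider
\[
\emptyset\to a\to q,\qquad \emptyset\to b\to q,\qquad q\to p\to\emptyset,\qquad p+a\rightleftarrows r+b\,.
\]
The set $\{p,a,q\}$ is a feedback set. Take mass-action rates in which $a\to q$ and $b\to q$ have the same constant. Then $(x_a+x_b,\,x_q)$ is a tandem of two infinite-server queues, and the flow of $t$ is Poisson. So the hypersurface in Theorem~\ref{th:converse} cannot be dispensed with.
\end{myeg}

\section{Mass-action nets with a non-empty core}\label{s:proof}

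We first express the Poisson property as the vanishing of certain moments. We then study the deterministic limits of $\cN$ and $\cN^*$, and show that they exhibit a common mode. This mode produces a non-zero moment.

\subsection{Moments}\label{s:mom}

Set $h_p=1/u_p$. On polynomials in variables $(v_p)_{p\in\cP}$, consider the operators $w_p=1+v_p$ and $z_p=1+h_p\partial_p$, where $\partial_p=\partial/\partial v_p$. For a place invariant $c$, define
\[
L=\sum_sJ_s\,w^{I(s)}\bigl(z^{O(s)}-z^{I(s)}\bigr),\qquad T=w^{I(t)}z^{O(t)},\qquad Z_c=\sum_p\frac{c_p}{h_p}(w_pz_p-1)\,.
\]

To a polynomial $f$ on $\N^\cP$ associate $\hat f(v)=\mathbb E f(Y)$, where the $Y_p$ are independent Poisson variables with means $u_p(1+v_p)$. This is a bijection on polynomials, and $\pi f=\hat f(0)$. Adding a token to $p$ in the argument of $f$ corresponds to $z_p$. The map $f\mapsto\frac{x!}{(x-C)!}f(x-C)$ corresponds to $u^Cw^C$. Hence $Q$, $Q_t$ and multiplication by $c\cdot(x-u)$ correspond to $L$, $J_tT$ and $Z_c$. In particular the $Z_c$ commute with each other, with $L$ and with $T$. These identities are algebraic, so they also hold for complex $h$.

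\begin{mydef}[Moment]
A \emph{moment} is a number $(ZW1)(0)$, where $Z$ is a product, possibly empty, of operators $Z_c$, and $W$ is a word in $L$ and $T$ containing at least one $L$.
\end{mydef}

Each moment is a polynomial in $J$ and a Laurent polynomial in $h$.

\begin{mylem}\label{le:mom}
If the flow of $t$ is Poisson for every initial marking, then all moments vanish.
\end{mylem}

\begin{proof}
Let $E=\bigcap_{r<\infty}L^r(\pi)$. The semigroup $P_\tau$ contracts each of these norms. The rates and the ratios $\pi(x-C)/\pi(x)$ are polynomials, so by (\ref{eq:flux}) and H\"older's inequality $Q$ and $Q_t$ are continuous on $E$. The formula $P_\tau f=f+\int_0^\tau P_\sigma Qf\,d\sigma$ holds for finitely supported $f$, hence on $E$. So $\tau\mapsto P_\tau f$ is smooth in $E$, with derivatives $P_\tau Q^jf$.

On each class, (\ref{eq:dens}) does not depend on the gaps. Multiply it by the mass of the class and by a product of factors $c\cdot(x-u)$, which are constant on the class. Sum over the classes and differentiate at zero. This proves the claim for words which begin and end with $T$. The other words give zero because $L1=0$ and $\pi Q=0$.
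\end{proof}

\subsection{The deterministic limit}

The terms of first order in $h$ of $L$, and of order zero of $T$, are
\[
X=\sum_ph_pF_p\,\partial_p\quad\mbox{with}\quad F_p(v)=\sum_sJ_sN(s)_p\,w^{I(s)},\qquad\mbox{and}\qquad g=w^{I(t)}\,.
\]
We have $F_p(0)=0$. Moreover $F_q$ can depend on $v_p$ only if $p$ drives $q$.

\begin{mydef}[Regular flux]
The flux $J$ is \emph{regular} if, whenever $p$ drives $q\neq p$, one of the polynomials $F_q$ and $\partial_qF_q$ is non-constant on the $v_p$-axis.
\end{mydef}

Regularity is inherited by restrictions. The next lemma is the only place where (a) or (b) is used.

\begin{mylem}\label{le:reg}
A standard net has a rational flux which is regular for both $\cN$ and $\cN^*$.
\end{mylem}

\begin{proof}
Let $s_0$ change $q$, with $i=I(s_0)_p\geq1$ and $p\neq q$. On the $v_p$-axis, the coefficients of $w_p^i$ in $F_q$ and in $\partial_qF_q$ are
\[
\alpha=\sum_{s:\,I(s)_p=i}J_sN(s)_q\,,\qquad \beta=\sum_{s:\,I(s)_p=i}J_sN(s)_q\,I(s)_q\,.
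\]
In case (a), $N(s)_q>0$ implies $I(s)_q=0$. So either $\beta<0$, or no transition in the sum decreases $q$ and then $\alpha>0$.

In case (b), if $I(s_0)_q=0$, then $\alpha-\beta$ is the part of the first sum where $I(s)_q=0$, and it is positive. Otherwise $I(s_0)=p+q$, and $\beta$ involves only the arcs leaving this bag. An elementary circuit of the reaction graph through $s_0$ contains no other such arc. So $\beta$ is a non-zero linear form in $J$.

Thus every flux outside finitely many hyperplanes is regular. The same holds for $\cN^*$, which is also standard, and rational fluxes are dense.
\end{proof}

Until the end of Proposition~\ref{pr:moment}, we assume that $\cP\neq\emptyset$, that no place is constant, and that $J$ is as in Lemma~\ref{le:reg}. We take for $h_p$ complex numbers which are algebraically independent over $\Q$. Set $n=|\cP|$ and $d=\mathrm{rank}(N)\geq1$.

The linear part of $X$ has matrix $\mathrm{diag}(h)M$, where $M_{pq}=\sum_sJ_sN(s)_pI(s)_q$. Let $\chi(y)$ be its characteristic polynomial. Since $J$ is a flux, $\sum_sJ_s\bigl(O(s)O(s)^T-I(s)I(s)^T\bigr)=0$, that is,
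\begin{equation}\label{eq:sym}
M+M^T=-\sum_sJ_sN(s)N(s)^T\,.
\end{equation}
So the left kernel of $M$ consists of the place invariants, and $\mathrm{rank}(M)=d$. In the same way, the principal minor of $M$ on $K$ is non-zero if and only if the rows of $N$ indexed by $K$ are independent. As $h$ is generic, it follows that
\[
\chi(y)=y^{n-d}(y-\lambda_1)\cdots(y-\lambda_d)\,,\qquad\lambda_i\neq0\,.
\]
By (\ref{eq:sym}), the matrix of $\cN^*$ is $M^T$, which gives the same $\chi$.

A \emph{specialization to} $K\subset\cP$ is a ring homomorphism $\Q[h,\lambda]\to\C$ which fixes $h_p$ for $p\in K$ and sends the other $h_p$ to $0$. Specializations exist because the $\lambda_i$ are integral over $\Q[h]$. For a given $k$, the image of $\lambda_k$ may be chosen to be any root of its specialized minimal polynomial. The images of $\lambda_1,\dots,\lambda_d$ are the non-zero eigenvalues associated with $\cN_K$, completed by zeros.

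\begin{mylem}\label{le:indep}
The numbers $\lambda_1,\dots,\lambda_d$ are linearly independent over $\Q$.
\end{mylem}

\begin{proof}
Specialize to a set of $d-1$ independent rows. Exactly one $\lambda_i$ is sent to $0$, and by induction on $d$ the other images are independent. So a linear relation can involve only $\lambda_i$, which is not zero.
\end{proof}

Let $\m$ be the maximal ideal of $\C[[v]]$. The kernel of $X$ contains the linear forms $\sum_pc_pv_p/h_p$, for $c$ a place invariant. Choose a basis $\zeta_1,\dots,\zeta_{n-d}$ of these forms. Modulo each power of $\m$, the operator $X$ is triangular with eigenvalues $a\cdot\lambda$, $a\in\N^d$, and these are distinct by Lemma~\ref{le:indep}. Projecting the linear eigenforms on the generalized eigenspaces gives series $\xi_1,\dots,\xi_d$ such that $(\xi,\zeta)$ is a system of formal coordinates. The generalized eigenspace of $a\cdot\lambda$ is $\C[[\zeta]]\xi^a$, so
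\begin{equation}\label{eq:PD}
X=\sum_{i=1}^d\Lambda_i(\zeta)\,\xi_i\frac{\partial}{\partial\xi_i}\,,\qquad\Lambda_i(0)=\lambda_i\,.
\end{equation}
This is the Poincar\'e--Dulac normal form.

\subsection{The modes seen by a transition}\label{s:modes}

Let $\cO$ be the algebra generated by the polynomials $X^jg$, $j\geq0$. It is spanned by the words in $X$ and multiplication by $g$, applied to $1$. Write each series as $f=\sum_af_a(\zeta)\xi^a$, and set
\[
\cS=\{a\in\N^d:\ f_a\neq0\mbox{ for some }f\in\cO\}\,.
\]
Each $f_a\xi^a$ is a limit of polynomials in $X$ applied to $f$. So it lies in the closure of $\cO$, and $\cS$ is closed under addition.

\begin{myprop}\label{pr:modes}
Assume that from every place a driving path leads to an input of $t$. Then for all $k\leq d$ and $\theta<1$, there is $a\in\cS$ with $a_k>\theta|a|$.
\end{myprop}

\begin{proof}
Suppose that $\cS\subset\Gamma=\{a\in\N^d: a_k\leq\theta|a|\}$.

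\medskip
\emph{Step 1: reduction to a path.}
By (\ref{eq:PD}), for every $D$,
\begin{equation}\label{eq:ann}
\prod_{a\in\Gamma,\ |a|\leq D}(X-a\cdot\lambda)^{D+1}\,g\ \in\ \m^{D+1}\,.
\end{equation}
This is a family of identities in $\Q[h,\lambda]$, so it survives specialization.

Let $\psi$ be the minimal polynomial of $\lambda_k$ over $\Q(h)$. It is a monic factor of $\chi$, homogeneous in $(y,h)$ and different from $y$. So it involves some $h_p$. Since $\chi$ has degree one in $h_p$, the factor $\chi/\psi$ does not involve $h_p$. If all the other coordinates of $h$ are set to zero, $\chi$ becomes $y^{n-1}(y-M_{pp}h_p)$, with $M_{pp}\neq0$ by (\ref{eq:sym}), while $\chi/\psi$ becomes a power of $y$. Therefore, for any $K$ containing $p$, some specialization to $K$ sends $\lambda_k$ to a non-zero eigenvalue.

Take for $K$ a shortest driving path from $p$ to an input of $t$. Specialize (\ref{eq:ann}) and set $v_q=0$ for $q\notin K$. Then $X$ and $g$ become those of $\cN_K$. Consider a monomial of total degree $D$ in the expansion of the new $g$ in the normal coordinates of $\cN_K$. By (\ref{eq:ann}), its eigenvalue is the image of $a\cdot\lambda$ for some $a\in\Gamma$ with $|a|\leq D$. By Lemma~\ref{le:indep} for $\cN_K$, its degree in the coordinate attached to the image of $\lambda_k$ is $a_k\leq\theta D$.

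We now work in $\cN_K$, with the same notation. Write $x=\xi_k$, and let $\eta$ stand for the other coordinates. We have obtained that
\begin{equation}\label{eq:poly}
g\in\C[x][[\eta]]\,,\qquad g=1\ \mbox{ on the axis }\eta=0\,.
\end{equation}
Number the places $1,\dots,n$ along the path, starting from the input of $t$. As the path is a shortest one, $g$ is a positive power of $1+v_1$, and $F_i$ depends only on $v_1,\dots,v_{i+1}$. By regularity, $F_i$ does depend on $v_{i+1}$ for $i<n$.

\medskip
\emph{Step 2: algebraicity.}
By induction, $X^{j-1}g$ is a polynomial in $v_1,\dots,v_j$ which depends on $v_j$. So $g,Xg,\dots,X^{n-1}g$ is a transcendence basis of $\C(v)$. By (\ref{eq:PD}), $X$ preserves $\C[x][[\eta]]$. Hence each $v_j$ is algebraic over this ring.

Let $\delta$ be a derivation of the field $\C((x))$ which vanishes on $\C(x)$. Let it act coefficientwise on $\C((x))[[\eta]]$. Applying it to an equation of least degree for $v_j$ gives $\delta v_j=0$. In characteristic zero, an element killed by all such derivations is algebraic. So every coefficient of $v_j$, viewed as a series in $\eta$, is algebraic over $\C(x)$.

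Let $\gamma(x)$ be the vector $v$ on the axis $\eta=0$. Let $Y(x)$ be the Jacobian matrix of $v$ with respect to $(\xi,\zeta)$ on this axis. Their entries are algebraic, and $Y(0)$ is invertible.

\medskip
\emph{Step 3: the variational equation.}
Set $f_i=h_iF_i$. By (\ref{eq:PD}),
\begin{equation}\label{eq:conj}
\sum_i\Lambda_i(\zeta)\,\xi_i\frac{\partial v}{\partial\xi_i}=f(v)\,,\qquad\mbox{and so}\qquad\lambda_kx\gamma'=f(\gamma)\,.
\end{equation}
By (\ref{eq:poly}), $\gamma_1=0$, whereas $\gamma'(0)\neq0$. So there is $m$, with $1\leq m<n$, such that $\gamma_1=\dots=\gamma_m=0$ and $\gamma_{m+1}\neq0$. The $m$-th equation in (\ref{eq:conj}) shows that $F_m$ vanishes on the $v_{m+1}$-axis. By regularity, the restriction $G$ of $\partial_mF_m$ to this axis is non-constant.

It also follows that $\partial_jf_i(\gamma)=0$ for $i\leq m<j$. Let $B(x)$ be the upper-left $m\times m$ block of the Jacobian matrix of $f$ at $\gamma(x)$. Its only non-constant diagonal entry is $h_mG(\gamma_{m+1})$. Let $\widehat Y$ consist of the first $m$ rows of $Y$. Differentiate the first identity of (\ref{eq:conj}) with respect to each coordinate, restrict to the axis, and keep the first $m$ rows. The terms containing a derivative of $\Lambda_k$ are multiples of $\gamma'$, so they disappear, and
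\[
\lambda_kx\,\widehat Y'+\widehat Y\,\mathrm{diag}(\lambda_1,\dots,\lambda_d,0,\dots,0)=B\,\widehat Y\,.
\]
Choose an $m\times m$ minor $\Delta(x)$ of $\widehat Y$ with $\Delta(0)\neq0$. By Liouville's formula, $\lambda_kx\Delta'/\Delta-\mathrm{tr}\,B$ is constant. Evaluating at $x=0$ gives
\begin{equation}\label{eq:liou}
x\,\Delta'/\Delta=h_m\,\varphi(x)\,,\qquad\varphi=\bigl(G(\gamma_{m+1})-G(0)\bigr)/\lambda_k\ \neq\ 0\,.
\end{equation}

\medskip
\emph{Step 4: contradiction.}
Let $\mathbb K$ be the algebraic closure of $\Q(h_{m+1},\dots,h_n)$ in $\C$. The last $n-m$ equations for $\gamma$ have their right-hand sides defined over $\mathbb K$. Their linear part has $\lambda_k$ as a simple eigenvalue, and has no eigenvalue $j\lambda_k$ with $j\geq2$. So $\lambda_k\in\mathbb K$. After rescaling $x$, the coefficients of $\gamma$, computed recursively, also lie in $\mathbb K$. Hence $\varphi\in\mathbb K[[x]]$.

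Since $h_m$ is transcendental over $\mathbb K$, some automorphism of $\C$ fixes $\mathbb K$ and sends $h_m$ to $\sqrt2\,h_m$. It transforms $\Delta$ into another algebraic series $\widetilde\Delta$. By (\ref{eq:liou}), $d\widetilde\Delta/\widetilde\Delta=\sqrt2\,d\Delta/\Delta$. On the compact Riemann surface of $\C(x,\Delta,\widetilde\Delta)$, both logarithmic differentials have integer residues. So these residues vanish. Then $\Delta$ has no zero and no pole, and it is constant. This contradicts (\ref{eq:liou}).
\end{proof}

\subsection{A non-zero moment}

\begin{myprop}\label{pr:moment}
If the core of $t$ is $\cP$, then some moment is not identically zero as a function of $h$.
\end{myprop}

\begin{proof}
Proposition~\ref{pr:modes} applies to $\cN$. So $\cS$ contains $d$ vectors as close in direction as we like to the $d$ axes. The vector $(1,\dots,1)$ is then a positive rational combination of them, and $\cS$ contains one of its positive multiples. The same is true of the set $\cS^*$ associated with $\cN^*$. Hence there is $a\neq0$ in $\cS\cap\cS^*$.

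Replace $h$ by $\eps h$, where $\eps$ is a formal variable. Then replace $L$ by $L/\eps$ and $Z_c$ by $\eps Z_c$. Let these operators and $T$ act on $\cV=\C[[v,\eps]]$, graded by $\deg v_p=1$ and $\deg\eps=2$. Modulo $\eps$, the operators $L$, $T$ and $Z_c$ reduce to $X$, to multiplication by $g$, and to multiplication by $\sum_pc_pv_p/h_p$. Let $Z_1,\dots,Z_{n-d}$ correspond to $\zeta_1,\dots,\zeta_{n-d}$.

The operator $L$ is a linear combination of terms $\eps^{|\alpha|-1}v^\beta\partial^\alpha$. Here $\alpha\neq0$, and $\beta\neq0$ because $J$ is a flux. Such a term raises the degree by $|\alpha|+|\beta|-2$. So $L$ is triangular, and its part of degree zero is the linear part of $X$. For $b\in\N^d$, let $\Pi_b$ be the projector on the generalized eigenspace of $b\cdot\lambda$, defined modulo each degree. It commutes with $\eps$ and with the $Z_i$. Set $e_b=\Pi_b\xi^b$. The series $\eps^jZ^le_b$ equals $\eps^j\zeta^l\xi^b$ plus terms which have a higher degree, or the same degree and a higher power of $\eps$. These series therefore form a topological basis of $\cV$. In particular, $\Pi_a\cV$ is a free module with generator $e_a$ over the integral domain $\C[[\eps,Z]]$.

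Define a $\C[[\eps]]$-bilinear form on $\cV$ by
\[
(v^\alpha,v^\beta)={\bf 1}_{\{\alpha=\beta\}}\,\alpha!\,(\eps h)^\alpha\,.
\]
It is symmetric, continuous and non-degenerate, and $(1,f)=f|_{v=0}$. The operators $w_p$ and $z_p$ are adjoint, so each $Z_c$ is self-adjoint. Since $J$ is a flux, the adjoints $L^*$ and $T^*$ are the operators associated with $\cN^*$. Define $\Pi_a^*$ and $e_a^*$ for $\cN^*$ as above. The projectors $\Pi_a$ and $\Pi_a^*$ are the limits of one sequence of complex polynomials, evaluated at $L$ and at $L^*$ respectively. So they are adjoint. As $a\cdot\lambda\neq0$, these polynomials can be taken without constant term.

Since $a\in\cS$, there is a word $W$ in $L,T$ such that $\Pi_aW1$ is non-zero modulo $\eps$. Since $a\in\cS^*$, there is a word $W'$ in $L^*,T^*$ with the same property for $\Pi_a^*$. Write
\[
\Pi_aW1=\Theta\,e_a\,,\qquad\Pi_a^*W'1=\Theta'e_a^*\,,\qquad\Theta,\Theta'\in\C[[\eps,Z]]\setminus\{0\}\,.
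\]
Suppose that all moments vanish identically in $h$. For every $l$, the series $(Z^lW'1,\Pi_aW1)$ is a limit of linear combinations of rescaled moments, so it is zero. This series is also equal to $(Z^le_a^*,\Theta'\Theta\,e_a)$. Thus $\Theta'\Theta\,e_a$ is orthogonal to $\Pi_a^*\cV$. As it belongs to $\Pi_a\cV$, it is orthogonal to all of $\cV$. Hence $\Theta'\Theta=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Let $K$ be the core, and take $J$ as in Lemma~\ref{le:reg}. By Proposition~\ref{pr:moment}, some moment of $\cN_K$ is not identically zero. The place invariants of $\cN_K$, extended by zero, are place invariants of $\cN$. So this moment is obtained from a moment of $\cN$ by setting $h_p=0$ outside $K$. That moment of $\cN$ is therefore non-zero on a dense semi-algebraic set of pairs $(J,u)$.

By Feinberg's theorem, the continuous map $(J,u)\mapsto(J_su^{-I(s)})_s$ is onto the set of all rate vectors $\kappa$. The image of our set is thus dense and semi-algebraic, so its complement lies in a hypersurface $H=0$. Lemma~\ref{le:mom} concludes the proof.
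\end{proof}

\section{Constant rates and undecidability}\label{s:undec}

In Example~3, an equality between two rates hides a feedback. We now show that such an equality can simulate a test for zero.

\subsection{The net associated with a counter machine}

Halting from empty counters is undecidable for deterministic machines with two counters $c_1,c_2$~\cite{Mi}. We view a machine as a directed graph with an initial vertex $\iota$ and a halting vertex $\omega\neq\iota$. An edge either increments a counter, or decrements a non-zero counter, or \emph{tests} that $c_1c_2=0$. The branch ``$c_1=0$'' of an instruction is a path through two fresh vertices: increment $c_2$, test, decrement $c_2$. The branch ``$c_2=0$'' is symmetric.

We assume that from $\iota$ the machine first increments both counters and then empties them. By determinism, two configurations related by one instruction either both halt or both run forever. So, when edges may be used in both directions, a configuration at $\iota$ is linked to one at $\omega$ if and only if the machine halts.

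The places of the net are the vertices, the counters, a place $r_e$ for each edge $e$, and $A^+,A^-,B^+,B^-,p,q,r,r'$. Each edge $e$ from $\ell$ to $\ell'$ gives the pair
\begin{equation}\label{t:edge}
\ell+R_e\ \rightleftarrows\ \ell'+R_e+r_e\,.
\end{equation}
Here $R_e=B^++B^-$ for a test, and $R_e=A^++A^-$ otherwise. A token in $c_j$ is added on the right for an increment, and on the left for a decrement. The other transitions are
\begin{align}
A^++B^-&\rightleftarrows A^-+B^+\,,\label{t:keep}\\
A^-+B^-+c_1+c_2&\rightleftarrows A^++B^++c_1+c_2\,,\label{t:flip}\\
\iota+2B^-+p&\rightleftarrows\iota+2B^++r\,,\label{t:in}\\
\omega+2B^-+q&\rightleftarrows\omega+2B^++r'\,,\label{t:out}\\
\emptyset\to q&\to p\to\emptyset\,.\label{t:cycle}
\end{align}
The transition $t$ is $q\to p$, and $M_0=\iota+A^++A^-+2B^+$.

The net is weakly reversible. Each pair contributes at most $1$ to the rank of the node-arc incidence matrix, and (\ref{t:cycle}) at most $2$. Because of the places $r_e,r,r'$, the corresponding vectors $N(s)$ are linearly independent. So the deficiency is zero.

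We give $s$ the constant rate $2^k$, where $k=\sum_{p'}\max(-N(s)_{p'},0)$. The rates are $4$ in (\ref{t:keep}) and (\ref{t:flip}), $8$ in (\ref{t:in}) and (\ref{t:out}), and $1,2,2$ in (\ref{t:cycle}). With $u=(1/2,\dots,1/2)$, the two transitions of each pair carry the same flux, and those of (\ref{t:cycle}) carry flux $1$. So the product form is summable, and all marginals are geometric of ratio $1/2$.

\subsection{Propagation of the sign}

The places $A^\pm,B^\pm$ take four markings, described by a \emph{phase} and a \emph{sign} $\sigma=\pm$. The marking is $A^++A^-+2B^\sigma$ in phase $0$, and $2A^\sigma+B^++B^-$ in phase $1$. In each of them, (\ref{t:keep}) changes the phase and keeps the sign, at rate $4$. If $c_1c_2\neq0$, then (\ref{t:flip}) changes both the phase and the sign, also at rate $4$. Test edges need phase $1$, and the other edges need phase $0$.

Let $m$ gather the current vertex, the counters, the markings of the $r_e$, and the phase. Let $\Sigma$ be the set of values of $m$ reachable from $M_0$ by (\ref{t:edge}) and (\ref{t:keep}). The set
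\[
\Omega=\{(m,\sigma,x_p,x_r,x_q,x_{r'})\}=\Sigma\times\{+,-\}\times\N^4
\]
is a union of classes. Under the conditioned law $\pi_\Omega$, the six coordinates are independent and $\sigma$ is uniform. Let $\Sigma_\iota$ and $\Sigma_\omega$ be the sets of $m$ in phase $0$ at the vertices $\iota$ and $\omega$.

Define an undirected graph on $\Sigma$ whose edges are the moves (\ref{t:edge}), and the phase changes made when $c_1c_2=0$. Let $\mathrm{dist}(m)$ be the distance from $\Sigma_\iota$ in this graph, and let $D\geq1$ be its infimum on $\Sigma_\omega$. Along a path starting in $\Sigma_\iota$, phase $1$ occurs only with $c_1c_2=0$, so all tests are legitimate. Therefore $D<\infty$ if and only if the machine halts.

\begin{myprop}\label{pr:halt}
The flow of $t$ for the initial marking $M_0$ is Poisson if and only if the machine does not halt.
\end{myprop}

\begin{proof}
Call a finite signed measure on $\Omega$ \emph{split} if it has the form
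\[
\rho(m,\sigma,x_p,x_r)\,\pi_q(x_q)\,\pi_{r'}(x_{r'})\,.
\]
Its \emph{odd part} is $\rho^-(m,\cdot)=\rho(m,+,\cdot)-\rho(m,-,\cdot)$. The generator is bounded, and its pieces act as follows on a split measure.
\begin{itemize}
\item Since $\pi_q(k+1)=\pi_q(k)/2$, the operator $Q_t$ just adds a token to $p$ in $\rho$. For the same reason, (\ref{t:cycle}) acts on $\rho$ as an $M/M/1$ queue in the variable $x_p$.
\item The pair (\ref{t:in}) gives a split measure carried by $\Sigma_\iota$.
\item The pairs (\ref{t:edge}), (\ref{t:keep}) and (\ref{t:flip}) give a split measure. Its odd part at $m$ is a multiple of $\rho^-(m,\cdot)$, plus a combination with strictly positive weights of the $\rho^-(m',\cdot)$, over the neighbors $m'$ of $m$ in the graph. Indeed a phase change has weight $4-4\cdot{\bf 1}_{\{c_1c_2\neq0\}}$.
\item The pair (\ref{t:out}) gives zero if $\rho^-$ vanishes on $\Sigma_\omega$, by detailed balance.
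\end{itemize}

Assume that $D=\infty$. The split measures whose odd part vanishes wherever $\mathrm{dist}(m)=\infty$ form a closed subspace which contains $\pi_\Omega$. It is stable under $Q$, hence under $P_\tau$, and it is stable under $Q_t$. On it, $P_\tau$ and $Q_t$ preserve the total mass. So all the densities (\ref{eq:dens}) equal $1$, and the flow is Poisson on $\Omega$. By Lemma~\ref{le:mix}, it is Poisson on $\cR(M_0)$.

Assume that $D<\infty$. Then $\Omega=\cR(M_0)$. Indeed, $m$ can be moved at will in $\Sigma$, and (\ref{t:cycle}) adjusts $x_p$ and $x_q$. The sign can be changed at a state where $c_1c_2\neq0$. Finally $x_r$ and $x_{r'}$ can be adjusted in $\Sigma_\iota$ and $\Sigma_\omega$.

Let $\cE_k$ be the space of split measures whose odd part vanishes wherever $\mathrm{dist}(m)>k$. By the list above, $\cE_kQ\subset\cE_{k+1}$ for $k<D$. Set $\nu=\pi_\Omega Q_t$. This is $\pi_\Omega$ conditioned on $x_p\geq1$, and its odd part is zero. So only (\ref{t:in}) contributes to the odd part of $\nu Q$, and $\nu Q\in\cE_0$. Hence $\nu Q^{k+1}\in\cE_k$ for $k\leq D$.

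Let $o_k(m)$ be the total mass at $m$ of the odd part of $\nu Q^{k+1}$. Under $\nu$, the events $x_p\geq1$ and $x_r\geq1$ have probabilities $1$ and $1/2$. So $o_0>0$ on $\Sigma_\iota$. By the third item and induction, $o_k(m)>0$ whenever $\mathrm{dist}(m)=k\leq D$.

Let $f={\bf 1}_{\{x_q\geq1\}}$. Applied to $\nu Q^{D+1}$, the transitions other than (\ref{t:out}) give a split measure of total mass zero, for which $f$ has integral zero. At $m\in\Sigma_\omega$, the pair (\ref{t:out}) raises $f$ at rate $8$ when $\sigma=+$, $x_q=0$ and $x_{r'}\geq1$. It lowers $f$ at rate $8$ when $\sigma=-$ and $x_q=1$. Each of these conditions on $(x_q,x_{r'})$ has probability $1/4$. Therefore
\[
\nu Q^{D+2}f=2\sum_{m\in\Sigma_\omega}o_D(m)>0\,.
\]
So the two-point density $2\nu P_\tau f$ is not constant, and the flow is not Poisson.
\end{proof}

The construction is effective, which proves our last result.

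\begin{mythm}\label{th:undec}
The following problem is undecidable. Given a weakly reversible Petri net of deficiency zero, constant rates in $\{1,2,4,8\}$ with a summable product form, an initial marking and a transition $t$, is the flow of $t$ a Poisson process?
\end{mythm}

\end{document}
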